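# A Short Proof of a Theorem of Djafari Rouhani and Mohebbi on Zeros of Pseudo-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djafari Rouhani and Mohebbi proved strong convergence of a Halpern-type variant of Malitsky's algorithm in Hilbert space. Their operator is pseudo-monotone, Lipschitz continuous and coercive, has a zero, and satisfies one of four regularity conditions. We give a short, self-contained proof, based on adding two elementary inequalities. It needs neither a boundedness estimate for the iterates nor the Saejung–Yotkaew lemma. It also removes coercivity and enlarges the parameter range from $\delta>1$, $0<\theta<(\sqrt2-1)/\delta$ to $\delta\ge1$, $0<\theta<1/(2\delta)$.

**Keywords.** Adaptive stepsize; Halpern iteration; Pseudo-monotone operator; Reflected gradient method; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

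## 1. Introduction

A zero of a Lipschitz continuous monotone operator can be approximated with a single evaluation of the operator per step. Methods of this kind go back to Popov [10]. Malitsky [5] introduced the projected reflected gradient method and proved its weak convergence. Yang and Liu [16] then gave a version with one projection per step that does not use the Lipschitz constant. The forward-reflected-backward method of Malitsky and Tam [6] belongs to the same family, as do the recent adaptive methods for monotone problems in [9, 13].

Strong convergence can be obtained by averaging each iterate with a fixed anchor $u$, following Halpern [3]. Djafari Rouhani and Mohebbi [2, Theorem 3.4] did this for a pseudo-monotone, coercive, Lipschitz continuous operator that has a zero and satisfies one of the conditions (C1)–(C4) of Section 2. They showed that their iterates converge to the zero nearest to $u$. Theirs is the only proof of this theorem known to us. It builds an energy estimate in three lemmas, using Young's inequality with weights tuned to $\sqrt2-1$. It then verifies the subsequence criterion of Saejung and Yotkaew [11] through a chain of limit relations, with coercivity supplying boundedness.

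Related anchored methods for monotone problems were studied by Izuchukwu, Reich, Shehu and Taiwo [4] and by Semenov and Kharkov [12]. The proof in [4] needs no coercivity. It derives one energy estimate for boundedness and a second for convergence, and it also relies on [11].

We prove the theorem of [2] more directly. The simplification comes from measuring all errors from the point $y_k$ where the operator is evaluated. For a zero $x^*$, the function $\|\cdot-x^*\|^2-\|\cdot-y_k\|^2$ is affine and does not increase under the operator step, which gives the main inequality in one line. Its error term is controlled by the triangle inequality and the convexity of the square. The sum of the two estimates shows that the only steps needing attention are those where $y_k$ is closer to $u$ than every zero is. Such points lie in a fixed ball, so boundedness does not have to be proved.

Several ingredients come from earlier work.

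- The algorithm, conditions (C1)–(C4), the form of the energy (see also [5]) and the final comparison of distances to $u$ are from [2].
- Without the anchor, Lemma 3.1 is the basic inequality for hybrid proximal extragradient steps [14]. One-evaluation methods are treated as inexact proximal steps in [8].
- The cancellation that we express through an affine function also occurs in the computations of [2, 4], and the stepsize constant $1/2$ appears in [4, 6].
- Including a residual divided by $\alpha_k$ in the forcing term, as in (3.9), is a known device for Halpern-type methods. The last step of our proof is the usual argument for Xu's lemma [15].

Section 2 gives the definitions and two standard facts about zeros. Section 3 contains the algorithm and the convergence proof. Section 4 presents two noncoercive operators to which the result applies.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For a nonempty closed convex set $C$, the point of $C$ nearest to $u$ is written $P_Cu$. We use three textbook facts (see [1]): weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.

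An operator $F:H\to H$ is *pseudo-monotone* if, for all $x,y\in H$,
$$\langle F(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge0.$$
It is *coercive* if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. The four alternative conditions of [2, Theorem 3.4] are the following.

**(C1)** $F(v_n)\rightharpoonup F(v)$ whenever $v_n\rightharpoonup v$.

**(C2)** $F$ is *asymptotically pseudo-monotone*: if $\{v_n\}$ is bounded, $y\in H$ and $\limsup_n\langle F(v_n),y-v_n\rangle\ge0$, then $\liminf_n\langle F(y),v_n-y\rangle\le0$.

**(C3)** If $v_n\rightharpoonup v$, then $\limsup_n\langle F(v_n),y-v_n\rangle\le\langle F(v),y-v\rangle$ for every $y\in H$.

**(C4)** If $v_n\rightharpoonup v$ and $\limsup_n\langle F(v_n),v_n-v\rangle\le0$, then $\liminf_n\langle F(v_n),v_n-y\rangle\ge\langle F(v),v-y\rangle$ for every $y\in H$.

The first lemma below is Minty's argument [7], and the second isolates the case analysis of [2]. We include both proofs.

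**Lemma 2.1.** *Let $F$ be continuous and pseudo-monotone. Then $F(v)=0$ if and only if*
$$\langle F(y),y-v\rangle\ge0\qquad\text{for all }y\in H.\tag{2.1}$$
*In particular, $F^{-1}(0)$ is closed and convex.*

*Proof.* If $F(v)=0$, pseudo-monotonicity gives (2.1). Conversely, (2.1) with $y=v-tF(v)$, $t>0$, gives $\langle F(v-tF(v)),F(v)\rangle\le0$. Letting $t\downarrow0$ yields $F(v)=0$. Finally, for each $y$, the inequality in (2.1) defines a closed convex set of points $v$. □

**Lemma 2.2.** *Let $F$ be continuous and pseudo-monotone, and let one of* (C1)–(C4) *hold. If $v_n\rightharpoonup v$ and $F(v_n)\to0$, then $F(v)=0$.*

*Proof.* Under (C1) this is immediate. Since $\{v_n\}$ is bounded, $\langle F(v_n),y-v_n\rangle\to0$ for every $y\in H$, including $y=v$. Hence (C2) gives (2.1), and Lemma 2.1 applies. Each of (C3) and (C4) gives $\langle F(v),y-v\rangle\ge0$ for all $y$, and we take $y=v-F(v)$. □

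## 3. Strong Convergence

In this section, $F:H\to H$ is pseudo-monotone and Lipschitz continuous with constant $L>0$, and $F^{-1}(0)\neq\emptyset$. We study the iteration of [2] with a larger range of parameters.

**Algorithm 1.**

1. *Initialization.* Choose $x_0,y_0,u\in H$, $\lambda_0>0$, $\delta\ge1$ and $0<\theta<\frac1{2\delta}$. Choose $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

2. *Iterative step.* For $k\ge0$, set
$$z_{k+1}=x_k-\lambda_kF(y_k),\tag{3.1}$$
$$x_{k+1}=\alpha_{k+1}u+(1-\alpha_{k+1})z_{k+1},\tag{3.2}$$
$$y_{k+1}=x_k-(1+\delta)\lambda_kF(y_k),\tag{3.3}$$
$$\lambda_{k+1}=\min\Big\{\lambda_k,\ \frac{\theta\|y_{k+1}-y_k\|}{\|F(y_{k+1})-F(y_k)\|}\Big\},\tag{3.4}$$
where the quotient is read as $+\infty$ if its denominator vanishes.

In [2] one may stop when $F(y_k)=0$. We omit this optional test, since the convergence statement concerns infinite runs.

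The sequence $\{\lambda_k\}$ is nonincreasing and $\lambda_k\ge\min\{\lambda_0,\theta/L\}$. It therefore has a positive limit, and
$$\rho_k:=\frac{\lambda_k}{\delta\lambda_{k-1}}\to\frac1\delta.$$
By Lemma 2.1, the point $x^*=P_{F^{-1}(0)}u$ is well defined. Put $d=\|u-x^*\|$ and, for $k\ge1$,
$$a_k=\|z_k-y_{k-1}\|,\qquad b_k=\|z_k-y_k\|,\qquad r_k=\|u-y_k\|.$$
By (3.1) and (3.3), $z_k-y_k=\delta\lambda_{k-1}F(y_{k-1})$. Since $\|y_k-y_{k-1}\|\le a_k+b_k$, rule (3.4) gives
$$\|\lambda_kF(y_k)-\rho_k(z_k-y_k)\|=\lambda_k\|F(y_k)-F(y_{k-1})\|\le\theta(a_k+b_k).\tag{3.5}$$

**Lemma 3.1.** *For every $k\ge1$,*
$$\|z_{k+1}-x^*\|^2-a_{k+1}^2\le(1-\alpha_k)\big(\|z_k-x^*\|^2-b_k^2\big)+\alpha_k(d^2-r_k^2).\tag{3.6}$$

*Proof.* The function $\varphi(x)=\|x-x^*\|^2-\|x-y_k\|^2$ is affine, with gradient $2(y_k-x^*)$. By (3.1), (2.1) and (3.2),
$$\varphi(z_{k+1})=\varphi(x_k)-2\lambda_k\langle F(y_k),y_k-x^*\rangle\le\varphi(x_k)=(1-\alpha_k)\varphi(z_k)+\alpha_k\varphi(u).$$
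This is (3.6). □

**Lemma 3.2.** *Let $c=1/(2\delta-1)$. There are $q\in(0,1)$ and $M>0$ such that, for all large $k$,*
$$(1+c)a_{k+1}^2\le q\,(ca_k^2+b_k^2)+M\alpha_k^2r_k^2.\tag{3.7}$$

*Proof.* By (3.1) and (3.2),
$$z_{k+1}-y_k=\alpha_k(u-y_k)+(1-\alpha_k)(z_k-y_k)-\lambda_kF(y_k).$$
The triangle inequality and (3.5) give
$$a_{k+1}\le\theta a_k+\big(\theta+|1-\alpha_k-\rho_k|\big)b_k+\alpha_kr_k.$$
Let $\gamma=1/(2\delta)\le1/2$. The coefficient of $a_k$ is $\theta<\gamma$, and that of $b_k$ tends to $\theta+1-2\gamma<1-\gamma$. Hence there is $q\in(0,1)$ such that, for all large $k$,
$$a_{k+1}\le q\gamma\,a_k+q(1-\gamma)\,b_k+(1-q)\,\frac{\alpha_kr_k}{1-q}.$$
The weights $q\gamma$, $q(1-\gamma)$ and $1-q$ sum to one, so the convexity of the square yields
$$a_{k+1}^2\le q\gamma\,a_k^2+q(1-\gamma)\,b_k^2+\frac{\alpha_k^2r_k^2}{1-q}.$$
Dividing by $1-\gamma$ gives (3.7), because $\gamma/(1-\gamma)=c$ and $1/(1-\gamma)=1+c$. □

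We can now prove the main result. Since $\sqrt2-1<1/2$, it contains [2, Theorem 3.4].

**Theorem 3.3.** *Let $F:H\to H$ be pseudo-monotone and Lipschitz continuous, with $F^{-1}(0)\ne\emptyset$, and let one of* (C1)–(C4) *hold. Then the sequence $\{x_k\}$ of Algorithm 1 converges strongly to $P_{F^{-1}(0)}u$.*

*Proof.* Put $s_k=\|z_k-x^*\|^2+ca_k^2$, so that $\|z_k-x^*\|^2-b_k^2=s_k-(ca_k^2+b_k^2)$. Adding (3.6) and (3.7), we obtain for all large $k$
$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_kt_k,\tag{3.8}$$
where
$$t_k=d^2-(1-M\alpha_k)\,r_k^2-\frac{1-q-\alpha_k}{\alpha_k}\,(ca_k^2+b_k^2).\tag{3.9}$$

Fix $\varepsilon>0$. We claim that $t_k\le\varepsilon$ for all large $k$. Suppose instead that $t_{k_n}>\varepsilon$ along a subsequence. For large $n$, both terms subtracted in (3.9) are nonnegative, so each is at most $d^2-\varepsilon$. Since $\alpha_k\to0$, it follows that
$$\limsup_{n\to\infty}\|u-y_{k_n}\|^2\le d^2-\varepsilon,\qquad a_{k_n}\to0,\qquad b_{k_n}\to0.$$
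Thus $\{y_{k_n}\}$ has a subsequence converging weakly to some $v$ with $\|u-v\|^2\le d^2-\varepsilon$. Also $F(y_{k_n})\to0$, by (3.5) and $\inf_k\lambda_k>0$. Lemma 2.2 shows that $v$ is a zero of $F$. It is closer to $u$ than $x^*$ is, and this contradiction proves the claim.

By (3.8) and the claim, there is $N$ such that $s_{k+1}-\varepsilon\le(1-\alpha_k)(s_k-\varepsilon)$ for $k\ge N$. Since $\sum_k\alpha_k=\infty$,
$$s_{k+1}-\varepsilon\le(s_N-\varepsilon)\prod_{j=N}^k(1-\alpha_j)\to0.$$
As $\varepsilon$ was arbitrary, $s_k\to0$. Hence $z_k\to x^*$, and (3.2) gives $x_k\to x^*$. □

**Corollary 3.4.** *Let $F:H\to H$ be Lipschitz continuous with $F^{-1}(0)\ne\emptyset$. Suppose that $F$ is monotone, or that $F$ is pseudo-monotone and $H$ is finite-dimensional. Then the sequence $\{x_k\}$ of Algorithm 1 converges strongly to $P_{F^{-1}(0)}u$.*

*Proof.* Monotonicity means that $\langle F(y),y-x\rangle\ge\langle F(x),y-x\rangle$ for all $x,y$. This implies both pseudo-monotonicity and (C2). In finite dimensions, (C1) follows from continuity. □

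**Remark 3.5.** Conditions (C1)–(C4) enter the proof only through Lemma 2.2. In Theorem 3.3 they may therefore be replaced by the single assumption that $v_n\rightharpoonup v$ and $F(v_n)\to0$ imply $F(v)=0$.

## 4. Examples

The following operators satisfy our hypotheses but are not coercive, so [2, Theorem 3.4] does not cover them.

**Example 4.1.** Let $A:H\to H$ be a bounded linear operator with nontrivial kernel, and let $w$ lie in its range. The operator $F(x)=A^*(Ax-w)$ is monotone and Lipschitz continuous. Its zero set $\{x:Ax=w\}$ is unbounded, so $F$ is not coercive. By Corollary 3.4, Algorithm 1 with $u=0$ converges strongly to the solution of $Ax=w$ of least norm.

**Example 4.2.** Let $H\ne\{0\}$ and $F(x)=x/(1+\|x\|^2)$. The derivative of $F$ has norm at most one, so $F$ is Lipschitz continuous. On each bounded set, the factor $1/(1+\|x\|^2)$ lies between two positive constants. Hence $F$ inherits pseudo-monotonicity and (C2) from the identity operator. Since $t/(1+t^2)$ decreases to zero on $[1,\infty)$, the operator is neither monotone nor coercive. Theorem 3.3 gives $x_k\to0$ for every anchor and all starting points.

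## 5. Conclusions

The theorem of Djafari Rouhani and Mohebbi follows from an inequality for an affine function, a scalar error bound and one weak compactness argument. Under their remaining hypotheses, the proof works without coercivity and for all $\delta\ge1$ and $0<\theta<1/(2\delta)$. We do not claim that this range is optimal.
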